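\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{example}{Example}

\def\K{\mathcal{K}}
\def\KL{\mathcal{KL}}
\def\R{{\mathbb R}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\mer{$\hfill\circ$}

\title{Order-optimal perturbation thresholds for (integral-)ISS\\ of time-varying impulsive systems with bounded rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a nonlinear impulsive system whose linear part is strongly exponentially stable, with overshoot $K$ and decay rate $\lambda$. It is known to be input-to-state stable (ISS) under small inputs and integral ISS if the remaining part has a bound, affine in the state, whose zero-input coefficient is below a threshold of order $1/K$. This note determines the best possible threshold, up to constant factors as $K\to\infty$, when $\lambda$ and the dimension $n\ge2$ are fixed and the instantaneous expansion rates of the linear part lie in a given compact, convex, permutation-invariant set having $(-\lambda,\ldots,-\lambda)$ in its interior. The order is then never $1/K$. For flow and jump matrices with $\|A\|\le a$ and $\|R^{\pm1}\|\le e^a$, where $a>\lambda$, it is (a) constant if $\lambda>(1-1/n)a$, (b) $1/\ln K$ if $\lambda=(1-1/n)a$, and (c) $K^{-\alpha}$ otherwise, with an explicit $\alpha<1$. Other rate sets give the orders $\ln\ln K/\ln K$ and $K^{-\alpha}/\ln K$. The extremal examples have no impulses, so the same orders are optimal for ordinary differential equations. If the rates and impulse times are unrestricted, the best threshold is exactly $(1-e^{-\lambda})/K$.
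\end{abstract}

\section{Introduction}

The state of an impulsive system follows a differential equation except at isolated instants, at which it is reset. The effect of inputs on such a system is commonly measured through input-to-state stability (ISS) and integral ISS (iISS) \cite{sontag89,sontag98,hlt08}. When the impulse times are unconstrained, decay with elapsed time alone is not robust \cite{hm20}, and one uses strong stability, in which every impulse also contributes to the decay.

These properties can often be deduced from a linear part of the system. Stable time-invariant bilinear systems are iISS \cite{sontag98} and ISS under small inputs \cite{cai14}; see \cite{heni25} for time-varying evolution equations. Mancilla-Aguilar and Haimovich \cite{mh22} obtained both properties for families of impulsive systems that admit a global state weak linearization. If the linear part has overshoot $K$ and decay rate $\lambda$, their theorem tolerates perturbation coefficients below $\lambda/(Ke^\lambda)$, and the same number determines which inputs count as small. Methods for computing $K$ and $\lambda$ under constrained switching are given in \cite{vmh23}. The values of $K$ obtained there can be exponential in the chatter bounds, so the dependence of the threshold on $K$ matters.

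Without impulses, Gronwall's inequality gives the classical threshold $\lambda/K$. The constants in this kind of result have been refined in the theory of exponential dichotomies \cite{coppel78,vinograd88,jw01}. The stability radius of a time-varying system is also bounded below by the reciprocal of an input-to-state operator norm \cite{hip89,clmr00}. If the flow matrix has norm at most $a$, that operator norm is at most $\int_0^\infty\min\{e^{at},Ke^{-\lambda t}\}dt$, which gives a threshold of order $K^{-a/(a+\lambda)}$ in every dimension. Exact bounds are known for the displacement of the Lyapunov and Bohl exponents of a fixed system as the perturbation size tends to zero \cite{bvgn66,mill69,bk16}. To our knowledge, the optimal dependence on $K$ for bounded coefficients in a given dimension has not been determined, even without impulses.

The main result of this note gives that dependence, up to constant factors, for every compact, convex and permutation-invariant constraint on the expansion rates that has uniform decay at rate $\lambda$ in its interior. The sign of the value of one convex program decides whether the threshold is bounded away from zero, decays logarithmically, or decays as a power $K^{-\alpha}$ with $\alpha<1$. A second convex program gives the logarithmic factors. The dimension enters because stability forces volumes to contract, so that growth in one direction has to be paid for by the other $n-1$.

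The destabilizing examples pass a solution from one growing direction to the next. This mechanism is classical in the theory of central exponents \cite{bvgn66,mill69}; here it is optimized under an overshoot constraint. The matching stability proof combines Liouville's formula with a Ptolemy-type inequality for matrix products. In the critical case, it uses a simple form of the avalanche principle of \cite{gs01,dk16}.

\section{Preliminaries}

\subsection{Linear impulsive systems}

Throughout, $n\ge2$ and $\lambda>0$ are fixed. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|{\wedge^2}Q\|$ is the product of the two largest singular values of $Q$. The canonical basis vectors are $e_i$, and $\one=(1,\ldots,1)$.

Let $\sigma\subset(0,\infty)$ be a possibly empty set of impulse times, with finitely many in each bounded interval. For $0\le s\le t$, define
\[
h(s,t):=t-s+\#\big(\sigma\cap(s,t]\big).
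\]
Let $dh$ be Lebesgue measure plus a unit mass at each point of $\sigma$, and let $\int_s^t$ denote integration over $(s,t]$. Since the atoms have mass one, the following hold for every $\ell\ge0$.
\begin{enumerate}[(F1)]
\item A measurable set in which $h(t,t')\le\ell$ for all elements $t\le t'$ has measure at most $\ell+1$.
\item For every $s$ there exists $t$ with $\ell\le h(s,t)\le\ell+1$.
\end{enumerate}

Consider the linear system in $\R^n$
\begin{align}\label{eq:lin}
\dot x=A(t)x,\ \ t\notin\sigma,\qquad x(t)=R(t)x(t^-),\ \ t\in\sigma,
\end{align}
with $A$ measurable and locally bounded. Solutions are right-continuous and do not jump at their initial time. The transition matrix $\Phi$ will be required to satisfy, for some $K\ge1$,
\begin{align}\label{eq:K}
\|\Phi(t,s)\|\le Ke^{-\lambda h(s,t)}\qquad\forall\,0\le s\le t.
\end{align}
An \emph{$\eps$-perturbation} of (\ref{eq:lin}) is obtained by replacing $(A,R)$ with $(A+B,R+B)$, where $B$ is measurable and $\|B(t)\|\le\eps$ for all $t$. Its transition matrix is denoted by $\Phi_B$, and its solutions satisfy
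\begin{align}\label{eq:voc}
x(t)=\Phi(t,t_0)x(t_0)+\int_{t_0}^t\Phi(t,s)B(s)x(s^-)\,dh(s).
\end{align}

\subsection{Weak linearization and stability}

A \emph{weakly linearizable family} is a family of systems
\begin{align*}
\dot x(t)&=A(t)x(t)+\varphi(t,x(t),u(t)), & t&\notin\sigma,\\
x(t)&=R(t)x(t^-)+\varphi(t,x(t^-),u(t)), & t&\in\sigma,
\end{align*}
with measurable, locally bounded inputs $u$, in which $\varphi(t,\xi,\mu)$ is measurable in $t$, continuous in $(\xi,\mu)$ for $t\notin\sigma$, and
\begin{align}\label{eq:phi}
|\varphi(t,\xi,\mu)|\le(\bar N+\zeta(t))|\xi|+(M|\xi|+M_0)\,\eta(|\mu|).
\end{align}
The constants $\bar N,M,M_0\ge0$ and the function\footnote{$\K$ is the class of continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at $0$. A function in $\KL$ is of class $\K$ in its first argument and decreases to $0$ in its second.} $\eta\in\K$ are common to the family. The data $\sigma,A,R,\varphi$ and the measurable, locally bounded function $\zeta\ge0$ may vary, but $\int_0^\infty\zeta\,dh$ is bounded over the family.

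The family is strongly zero-input globally uniformly exponentially stable (S-0-GUES) if all zero-input solutions satisfy $|x(t)|\le\bar Ke^{-\bar\lambda h(t_0,t)}|x(t_0)|$ with common constants $\bar K,\bar\lambda>0$. Consider also the estimate
\begin{align}\label{eq:iss}
|x(t)|\le\beta(|x(t_0)|,h(t_0,t))+\gamma_1(\|u\|),\qquad t\ge t_0,
\end{align}
with common $\beta\in\KL$ and $\gamma_1\in\K$. The family is strongly iISS (S-iISS) if (\ref{eq:iss}) holds with $\|u\|=\int_0^\infty\gamma_2(|u|)\,dh$ for a common $\gamma_2\in\K$. It is strongly ISS (S-ISS) with input threshold $\bar u$ if (\ref{eq:iss}) holds with $\|u\|=\sup_t|u(t)|$ whenever this number is at most $\bar u$.

\begin{teo}[{\cite[Theorem~3.1]{mh22}}]\label{thm:mh}
A weakly linearizable family whose linear parts satisfy (\ref{eq:K}) is S-0-GUES and S-iISS if $\bar N<\lambda/(Ke^\lambda)$. It is S-ISS with input threshold $\bar u$ if $\bar N+M\eta(\bar u)<\lambda/(Ke^\lambda)$.
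\end{teo}

\begin{defin}
The \emph{optimal threshold} $N^*(\cL)$ of a class $\cL$ of systems (\ref{eq:lin}) satisfying (\ref{eq:K}) is the supremum of those $\eps$ for which the family of all $\eps$-perturbations of members of $\cL$ is S-0-GUES.
\end{defin}

The next lemma justifies the name. All lemmas are proved in Section~\ref{sec:aux}.

\begin{lema}\label{lem:thr}
For families whose linear parts belong to $\cL$, Theorem~\ref{thm:mh} holds with $N^*(\cL)$ in place of $\lambda/(Ke^\lambda)$. If $\bar N>N^*(\cL)$, some such family is neither S-0-GUES nor S-iISS. If $\bar N+M\eta(\bar u)>N^*(\cL)$, some such family is not S-ISS with input threshold $\bar u$.
\end{lema}

\subsection{Rate sets}

The \emph{rate vector} $y(t)\in\R^n$ of (\ref{eq:lin}) lists, in nonincreasing order, the eigenvalues of $(A(t)+A(t)^\top)/2$ if $t\notin\sigma$, and the logarithms of the singular values of $R(t)$ if $t\in\sigma$.

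\begin{defin}
A \emph{rate set} is a compact convex set $\cS\subset\R^n$ that is invariant under permutations of the coordinates and has $-\lambda\one$ in its interior. The class $\cL(K,\cS)$ consists of the systems (\ref{eq:lin}) that satisfy (\ref{eq:K}), have invertible jump matrices, and have $y(t)\in\cS$ for all $t$.
\end{defin}

The impulse times are not constrained in this definition. Let
\begin{gather}
V(y):=\textstyle\sum_{i=1}^n(y_i+\lambda),\notag\\
\kappa:=\max\{y_1:y\in\cS,\ V(y)\le0\}.\label{eq:kappa}
\end{gather}
Thus, $\kappa>-\lambda$ is the fastest growth in one direction that is compatible with contraction of volumes at rate $n\lambda$. Let
\[
\cS_0:=\begin{cases}\{y\in\cS:y_1=y_2\}&\text{if }\kappa\le0,\\
\{y\in\cS:y_1=y_2=-\lambda\}&\text{if }\kappa>0,\end{cases}
\]
and, for $p\in[0,1]$,
\[
k(p):=\max\{y_1:y\in(1-p)\cS+p\cS_0,\ V(y)\le0\}.
\]
The pairs $(y,p)$ with $y\in(1-p)\cS+p\cS_0$ form a compact convex set $\mathcal P$, so $k$ is concave and upper semicontinuous. Since $k(p)\le k(0)=\kappa$, it is nonincreasing. For $K>1$, define
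\begin{align}\label{eq:pK}
p_K:=\max\{p\in[0,1]:k(p)\ge\kappa-1/\ln K\}.
\end{align}
Concavity and $k(1)\ge-\lambda$ imply that
\begin{align}\label{eq:pKbnd}
\min\Big\{1,\frac1{(\kappa+\lambda)\ln K}\Big\}\le p_K\le1.
\end{align}

\section{Main Results}

Section~\ref{sec:bounded} gives the order of the optimal threshold for every rate set. Section~\ref{sec:unbounded} shows that the order $1/K$ cannot be improved when the rates are unrestricted.

From here on, $c$ and $C$ denote positive constants that depend only on $(n,\lambda,\cS)$ and may change from line to line. We write $F_1\asymp F_2$ if $cF_2\le F_1\le CF_2$ for all sufficiently large $K$.

\subsection{Bounded rates}\label{sec:bounded}

\begin{teo}\label{thm:main}
Let $n\ge2$ and $\lambda>0$, let $\cS$ be a rate set, and let $N^*:=N^*(\cL(K,\cS))$. With $\kappa$ and $p_K$ as in (\ref{eq:kappa}) and (\ref{eq:pK}), the following hold.
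\begin{enumerate}[a)]
\item If $\kappa<0$, then $N^*\asymp1$.
\item If $\kappa=0$, then $N^*\asymp\dfrac{1+\ln(1/p_K)}{\ln K}$.
\item If $\kappa>0$, then $N^*\asymp\dfrac{K^{-\alpha}}{p_K\ln K}$, where $\alpha:=\dfrac{\kappa}{\kappa+\lambda}$.
\end{enumerate}
The same orders hold for the subclass of systems with no impulses and with $A$ diagonal, periodic and piecewise constant.
\end{teo}

The number $p_K$ has the following meaning. No solution of (\ref{eq:lin}) can grow by more than a factor $K$, so a destabilizing perturbation must repeatedly transfer the state to a new direction. A transfer is most effective while the old and new directions evolve at the same rate. Roughly, $p_K$ is the fraction of time that can be spent in this way at the cost of a bounded factor per transfer.

The proof uses five lemmas and the notation
\[
L:=\ln K,\qquad\chi:=\frac1{p_KL},\qquad\rho:=\lambda+\max_{y\in\cS}\max_i|y_i|.
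\]
We take $K$ so large that $L\ge1$, and that $1/L\le|\kappa|/2$ if $\kappa\ne0$. By (\ref{eq:pKbnd}), $\chi\le C$. Let $\Delta(y):=|y_1-y_2|$ if $\kappa\le0$, and $\Delta(y):=|y_1-y_2|+|y_1+\lambda|$ if $\kappa>0$.

\begin{lema}\label{lem:mult}
There exists $\theta\in[0,C]$ such that the affine function $d(y):=\kappa+1/L+\theta V(y)-y_1$ satisfies
\begin{align}\label{eq:slack}
d(y)\ge0\quad\text{and}\quad d(y)+\Delta(y)\ge c\chi\qquad\forall y\in\cS.
\end{align}
\end{lema}

\begin{lema}\label{lem:norm}
For each system in $\cL(K,\cS)$ there exists a right-continuous $v:\R_{\ge0}\to[0,CL]$ such that, with
\begin{gather*}
D(s,t):=(\kappa+1/L)h(s,t)+v(t)-v(s),\\
\Psi(t,s):=e^{-D(s,t)}\Phi(t,s),\quad\Psi_B(t,s):=e^{-D(s,t)}\Phi_B(t,s),
\end{gather*}
the following hold for $0\le s\le t$:
\begin{gather}
\ln\|\Phi(t,s)\|\le\int_s^ty_1\,dh\le D(s,t),\label{eq:one}\\
\|{\wedge^2}\Psi(t,s)\|\le\exp\Big(-\int_s^t[y_1-y_2+d(y)]\,dh\Big).\label{eq:two}
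\end{gather}
In particular, $\|\Psi(t,s)\|\le1$. If $\eps\le e^{-\rho}/2$, every $\eps$-perturbation and its solutions satisfy
\begin{gather}
|x(t)|\le\|\Phi(t,t_0)\||x(t_0)|+C\eps\!\int_{t_0}^t\!\|\Phi(t,s)\||x(s)|\,dh(s),\label{eq:volt}\\
\|\Psi_B(t,s)\|\le e^{C\eps h(s,t)},\label{eq:crude}\\
\|\Psi_B(t,s)\|\le\|\Psi(t,s)\|+C\eps h(s,t)e^{C\eps h(s,t)}.\label{eq:diff}
\end{gather}
\end{lema}

\begin{lema}\label{lem:ptol}
For all $P,Q,W\in\R^{n\times n}$,
\[
\|PQ\|\|QW\|\le\|PQW\|\|Q\|+\|P\|\|{\wedge^2}Q\|\|W\|.
\]
\end{lema}

The last two lemmas concern an arbitrary system in $\cL(K,\cS)$. The first finds a short interval on which $\Psi$ contracts.

\begin{lema}\label{lem:aval}
Let $\kappa=0$ and $m\ge0$. For every $t_0$ there exist $t>s\ge t_0$ such that $\|\Psi(t,s)\|\le e^{-m}$ and
\[
1\le h(s,t)\le C\,\frac{m+1}{\chi},\qquad h(t_0,t)\le C\Big(L+\frac{m+1}{\chi}\Big).
\]
\end{lema}

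The second limits how often (\ref{eq:K}) and (\ref{eq:one}) can both be nearly attained. Define the nonnegative quantities
\begin{align*}
X(s,t)&:=D(s,t)-\ln\|\Phi(t,s)\|,\\
Y(s,t)&:=L-\lambda h(s,t)-\ln\|\Phi(t,s)\|,\\
E(s,t)&:=\max\{X(s,t),Y(s,t)\},\\
E^-(t)&:=\inf_{0\le s\le t}E(s,t),\qquad Z_r(t):=E^-(t)+E(t,r).
\end{align*}
Note that $E^-(t)\le E(t,t)=L$. Since $E$ is right-continuous in each argument, the infimum may be restricted to $s=t$ and rational $s$. Hence $E^-$ is measurable.

\begin{lema}\label{lem:sep}
Let $\kappa>0$, $m\ge1$ and $H:=L/(2\rho)$. If $t<t'\le r$, $h(t,t')\le H$, $Z_r(t)<m$ and $Z_r(t')<m$, then $h(t,t')\le Cm/\chi$.
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We prove the upper bounds within the diagonal subclass and the lower bounds for all of $\cL(K,\cS)$.

\emph{Upper bounds.} For a), take $\sigma=\emptyset$, $A=-\lambda I$ and $B=\lambda I$, which shows that $N^*\le\lambda$.

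Let $\kappa\ge0$ and $p:=\lambda p_K/(2n\rho)\le1/2$. Then $k(p)\ge\kappa-1/L$. Choose $y'\in\cS$ and $y''\in\cS_0$ such that $\hat y:=(1-p)y'+py''$ satisfies $\hat y_1=k(p)$ and $V(\hat y)\le0$. Let $\Pi$ be the cyclic shift $\Pi e_i=e_{i+1}$, with indices modulo $n$. Take $\sigma=\emptyset$ and divide time into stages $[jU,(j+1)U)$, $j\ge0$, where $U>0$ is chosen below. On stage $j$, let
\[
A(t)=\begin{cases}\Pi^j\operatorname{diag}(y')\Pi^{-j}&\text{if }t-jU<(1-p)U,\\
\Pi^j\operatorname{diag}(y'')\Pi^{-j}&\text{otherwise.}\end{cases}
\]
This system has period $nU$ and rate vectors in $\cS$. Over one period, each coordinate of $e^{\lambda t}x(t)$ is multiplied by $e^{UV(\hat y)}\le1$. It therefore suffices to check (\ref{eq:K}) for $t-s<nU$.

Add the constant perturbation $B=\frac\eps2(I+\Pi)$, which leaves the nonnegative orthant invariant. On stage $0$, a nonnegative solution has $x_1$ growing at rate at least $y_1'+\eps/2$ in the first phase and $y_1''+\eps/2$ in the second. In the second phase, $y_2''=y_1''$ gives $\dot x_2=(y_1''+\frac\eps2)x_2+\frac\eps2x_1$. Hence
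\begin{align}\label{eq:gain}
x_2(U)\ge G\,x_1(0),\qquad G:=\tfrac12\eps pUe^{(k(p)+\eps/2)U}.
\end{align}
The same estimate holds on every stage, with shifted indices. If $G\ge1$, the solution starting at $e_1$ does not converge to zero. Thus $N^*\le\eps$ whenever (\ref{eq:K}) holds and $G\ge1$.

For b), take $U=L/(n\rho)$. Then $e^{\lambda(t-s)}\|\Phi(t,s)\|\le e^{\rho nU}=K$ for $t-s<nU$, and $k(p)U\ge-1/(n\rho)$. The choice $\eps U/2=1+1/(n\rho)+\ln(1/p)$ gives $G\ge1$. Hence $N^*\le C(1+\ln(1/p_K))/L$.

For c), replace the coordinates $2,\ldots,n$ of $y'$ by their mean. If $n\ge3$, do the same with the coordinates $3,\ldots,n$ of $y''$, and if that mean exceeds $-\lambda$, replace $y''$ by $-\lambda\one$. These operations preserve all the requirements on $y'$ and $y''$. Now $y_i''\le-\lambda$ for all $i$, and
\begin{gather*}
(1-p)(y_1'+\lambda)=k(p)+\lambda\ge\lambda,\\
V(y')\le-\tfrac p{1-p}V(y'')\le2pn\rho\le\lambda.
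\end{gather*}
It follows that $y_i'\le-\lambda$ for $i\ge2$. Take $U=L/(k(p)+\lambda)$. The modulus of each coordinate of $e^{\lambda t}x(t)$ then increases during only one phase per period, and does so by the factor $K$. Thus (\ref{eq:K}) holds. The map $q\mapsto q/(q+\lambda)$ is $(1/\lambda)$-Lipschitz on $\R_{\ge0}$, so $k(p)U\ge\alpha L-1/\lambda$. Also, $U\ge L/(\kappa+\lambda)$. By (\ref{eq:gain}), $G\ge c\eps p_KLK^\alpha$, and hence $N^*\le CK^{-\alpha}/(p_KL)$.

\emph{Lower bound in a).} By (\ref{eq:crude}),
\[
\|\Phi_B(t,s)\|\le K^Ce^{(\kappa/2+C\eps)h(s,t)}.
\]
This is a uniform exponentially decaying bound when $\eps$ is a sufficiently small constant.

\emph{Lower bound in b).} It suffices to show that, for each system, each $\eps$-perturbation and each $t_0$, there exists $t$ with
\begin{align}\label{eq:half}
1\le h(t_0,t)\le CL,\qquad e^{h(t_0,t)/L}\|\Psi_B(t,t_0)\|\le\tfrac12.
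\end{align}
Indeed, the second inequality reads $e^{v(t_0)-v(t)}\|\Phi_B(t,t_0)\|\le1/2$. Concatenate such intervals, use (\ref{eq:crude}) on the last incomplete one, and recall that $0\le v\le CL$. This gives S-0-GUES with constants common to the class.

By (\ref{eq:K}), $e^{h(t_0,t)/L}\|\Psi(t,t_0)\|\le e^{CL-\lambda h(t_0,t)}$. By (F2), this is at most $1/4$ for some $t$ with $1\le h(t_0,t)\le CL$. For that $t$, (\ref{eq:diff}) gives
\[
e^{h(t_0,t)/L}\|\Psi_B(t,t_0)\|\le\tfrac14+C\eps Le^{C\eps L}.
\]
Hence $N^*\ge c/L$.

Next, apply Lemma~\ref{lem:aval} with $m=\ln(1/p_K)$. Then $(m+1)/\chi=(m+1)e^{-m}L\le L$, so $1\le h(t_0,t)\le CL$. Using (\ref{eq:crude}) from $t_0$ to $s$ and (\ref{eq:diff}) from $s$ to $t$,
\[
e^{h(t_0,t)/L}\|\Psi_B(t,t_0)\|\le Ce^{C\eps L}e^{-m}\big[1+\eps L(m+1)\big].
\]
Take $\eps=cm/L$ with $c$ small. Then $\eps\le e^{-\rho}/2$, because $m\le\ln(CL)$ by (\ref{eq:pKbnd}), and the right-hand side is at most $C(m+1)^2e^{-m/2}$. Thus (\ref{eq:half}) holds, and $N^*\ge cm/L$, whenever $m$ exceeds a constant. Together with $N^*\ge c/L$, this gives $N^*\ge c(1+m)/L$ in all cases.

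\emph{Lower bound in c).} Define
\[
\alpha':=\frac{\kappa+1/L}{\kappa+1/L+\lambda},\qquad
\omega:=\frac13\min\Big\{\alpha,\frac\lambda{\kappa+\lambda+1}\Big\}.
\]
Then $K^{\alpha'}\le CK^\alpha$ and $\min\{\alpha',1-\alpha'\}\ge3\omega$. Combine the definitions of $X$ and $Y$ with weights $1-\alpha'$ and $\alpha'$. The terms in $h$ cancel, and for $t\le r$,
\begin{align*}
\ln\|\Phi(r,t)\|={}&\alpha'L+(1-\alpha')[v(r)-v(t)]\\
&-(1-\alpha')X(t,r)-\alpha'Y(t,r).
\end{align*}
Introduce the weight
\[
w(t):=\exp\big[(1-\alpha')v(t)-\omega E^-(t)\big]\in[K^{-1},K^C].
\]
Since $E^-(r)\le E(t,r)$,
\begin{align*}
\|\Phi(r,t)\|\frac{w(t)}{w(r)}&\le CK^\alpha e^{-3\omega E(t,r)+\omega E^-(r)-\omega E^-(t)}\\
&\le CK^\alpha e^{-\omega E(t,r)}e^{-\omega Z_r(t)}.
\end{align*}
Moreover, $E\ge X-Y=D+\lambda h-L\ge\lambda h-CL$. As $E\ge0$ and $L\ge1$, it follows that $E\ge E/L\ge\lambda h/L-C$. With $\delta:=\omega\lambda/(2L)$, we obtain
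\begin{align}\label{eq:kernel}
e^{\delta h(t,r)}\|\Phi(r,t)\|\frac{w(t)}{w(r)}\le CK^\alpha e^{-\delta h(t,r)}e^{-\omega Z_r(t)}.
\end{align}

Fix $r$ and let $J_j:=\{t\in[0,r]:jH\le h(t,r)<(j+1)H\}$ for $j\ge0$. By Lemma~\ref{lem:sep}, (F1) and $\chi\le C$, the set $\{t\in J_j:Z_r(t)<m\}$ has measure at most $Cm/\chi$ for each $m\ge1$. Therefore,
\[
\int_{J_j}e^{-\omega Z_r}\,dh\le\sum_{m=1}^\infty e^{-\omega(m-1)}\frac{Cm}\chi\le\frac C\chi.
\]
Since $\delta H=\omega\lambda/(4\rho)$ does not depend on $K$, integrating (\ref{eq:kernel}) over $J_j$ and summing over $j$ yields
\begin{align}\label{eq:schur}
\int_0^re^{\delta h(t,r)}\|\Phi(r,t)\|\,w(t)\,dh(t)\le\frac{CK^\alpha}\chi\,w(r).
\end{align}

Let $x$ solve an $\eps$-perturbation with $\eps\le e^{-\rho}/2$. For $T>t_0$, let $\Xi$ be the finite supremum of $e^{\delta h(t_0,t)}|x(t)|/w(t)$ over $[t_0,T]$. From (\ref{eq:volt}), (\ref{eq:K}), (\ref{eq:schur}) and $\delta\le\lambda$,
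\[
\Xi\le K^2|x(t_0)|+C\eps K^\alpha\chi^{-1}\,\Xi.
\]
For $\eps=c\chi K^{-\alpha}$ with $c$ small, this gives $\Xi\le2K^2|x(t_0)|$. Since $T$ is arbitrary, $|x(t)|\le2K^Ce^{-\delta h(t_0,t)}|x(t_0)|$ for all $t\ge t_0$, with constants common to the class. Hence $N^*\ge cK^{-\alpha}/(p_KL)$.
\end{IEEEproof}

\subsection{Unrestricted rates}\label{sec:unbounded}

Without a bound on the rates, the threshold of Theorem~\ref{thm:mh} can be multiplied by $(e^\lambda-1)/\lambda$, and by no larger factor. The argument is elementary.

\begin{prop}\label{prop:free}
Let $K\ge1$. The class of all systems (\ref{eq:lin}) that satisfy (\ref{eq:K}) has optimal threshold $(1-e^{-\lambda})/K$.
\end{prop}
\begin{IEEEproof}
By (\ref{eq:voc}), a solution of an $\eps$-perturbation satisfies $|x|\le z$, where
\[
z(t):=Ke^{-\lambda h(t_0,t)}|x(t_0)|+\eps K\!\int_{t_0}^t\!e^{-\lambda h(s,t)}|x(s^-)|\,dh(s).
\]
Between impulses, $\dot z\le(\eps K-\lambda)z$. At impulses, $z(t)\le(e^{-\lambda}+\eps K)z(t^-)$. Both are strict contractions if $\eps K<1-e^{-\lambda}$, because $1-e^{-\lambda}<\lambda$.

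Conversely, let $\sigma=\{\tau,2\tau,\ldots\}$, $A=(\tau^{-1}\ln K-\lambda)I$ and $R=e^{-\lambda}K^{-1}I$. Every interval $(s,t]$ contains at least $(t-s)/\tau-1$ impulse times, so (\ref{eq:K}) holds. Take $B=\eps I$ on $\sigma$ and $B=0$ elsewhere. Over one period, the state is multiplied by $e^{-\lambda\tau}(e^{-\lambda}+\eps K)$. If $\eps K>1-e^{-\lambda}$, this exceeds $1$ for small $\tau$.
\end{IEEEproof}

\section{Application to Norm-Bounded and Switched Systems}

\subsection{Norm bounds on the linear part}

We next evaluate Theorem~\ref{thm:main} for two common ways of bounding the coefficients.

\begin{cor}\label{cor:op}
Let $a>\lambda$, and let $N^*$ be the optimal threshold of the class defined by (\ref{eq:K}), $\|A(t)\|\le a$ and $\|R(t)^{\pm1}\|\le e^a$. Then
\[
N^*\asymp\begin{cases}1&\text{if }\lambda>(1-1/n)a,\\
1/\ln K&\text{if }\lambda=(1-1/n)a,\\
K^{-\alpha}&\text{if }\lambda<(1-1/n)a,\end{cases}
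\]
where $\alpha=1-\lambda/\min\{a+\lambda,(n-1)(a-\lambda)\}$. The same holds if impulses are excluded.
\end{cor}
\begin{IEEEproof}
Let $\cS=[-a,a]^n$. The class lies between $\cL(K,\cS)$ and the diagonal subclass in Theorem~\ref{thm:main}, so the theorem applies. Here $\kappa=\min\{a,(n-1)a-n\lambda\}$, attained at $(\kappa,-a,\ldots,-a)$.

If $\kappa=0$, this point is the midpoint of $(a,-a,\ldots,-a)\in\cS$ and $-a\one\in\cS_0$, so $p_K\ge1/2$. If $\kappa>0$, every $y\in(1-p)\cS+p\cS_0$ has $y_1\le a-p(a+\lambda)$ and $y_2\ge-a+p(a-\lambda)$. Hence $k(p)\le\kappa-p(a-\lambda)$, and (\ref{eq:pKbnd}) gives $p_K\asymp1/\ln K$.
\end{IEEEproof}

\begin{rem}
The order $K^{-a/(a+\lambda)}$ mentioned in the Introduction is thus optimal if and only if $\lambda\le(1-2/n)a$. This never happens in the plane. \mer
\end{rem}

\begin{cor}\label{cor:frob}
Let $a>\lambda\sqrt n$ and $b:=\sqrt{(1-1/n)(a^2-n\lambda^2)}$. Let $N^*$ be the optimal threshold of the systems without impulses that satisfy (\ref{eq:K}) and in which $A(t)$ has Frobenius norm at most $a$. Then
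\[
N^*\asymp\begin{cases}1&\text{if }b<\lambda,\\
\ln\ln K/\ln K&\text{if }b=\lambda,\\
K^{-1+\lambda/b}&\text{if }b>\lambda.\end{cases}
\]
\end{cor}
\begin{IEEEproof}
As above, Theorem~\ref{thm:main} applies, now with $\cS=\{y:|y|\le a\}$. Since $V(ae_1)>0$, the maximum in (\ref{eq:kappa}) has $V=0$. It is attained at
\[
y^*=-\lambda\one+b\big(1,-\tfrac1{n-1},\ldots,-\tfrac1{n-1}\big),
\]
so $\kappa=b-\lambda$. Let $\theta^*\ge0$ be a Lagrange multiplier for (\ref{eq:kappa}). The nonconstant affine function $y_1-\theta^*V(y)$ has maximum $\kappa$ on the ball, attained only at $y^*$. As $y^*\notin\cS_0$, it is at most $\kappa-c$ on $\cS_0$. Hence $k(p)\le\kappa-cp$ and $p_K\asymp1/\ln K$.
\end{IEEEproof}

Logarithmic factors also occur when $\kappa>0$.

\begin{example}
Let $n=3$, $\lambda=1$ and $\cS=\{y:|y_i|+|y_j|\le4\text{ for }i\ne j\}$. If $V(y)\le0$, then $y_1\le-3-y_2-y_3\le1$. Equality holds at
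\[
\tfrac23(2,-2,-2)+\tfrac13(-1,-1,-3).
\]
Thus $\kappa=k(1/3)=1$ and $p_K\ge1/3$, so $N^*\asymp1/(\sqrt K\ln K)$. \mer
\end{example}

\subsection{Switched systems}

A switched system with a set of admissible switching signals is a family with one member for each signal \cite[Section~IV]{mh22}. Suppose that this family is weakly linearizable, and that its linear part has finitely many constant flow matrices and invertible reset matrices. These obey the norm bounds of Corollary~\ref{cor:op} for some $a>\lambda$. Consequently, under any switching constraint that ensures (\ref{eq:K}), the conclusions of Theorem~\ref{thm:mh} hold up to a threshold of the order given in Corollary~\ref{cor:op}, with a constant that does not depend on the constraint. Two fixed modes can attain this order.

\begin{example}
Let $A_1=\operatorname{diag}(1,-3)$ and $A_2=\operatorname{diag}(-3,1)$, and let the signal $\nu$ alternate between them every $T=\frac12\ln K$ time units, without impulses. Then (\ref{eq:K}) holds with $\lambda=1$. Consider the bilinear system
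\[
\dot x=A_{\nu(t)}x+u\,\Pi x,\qquad\Pi=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Theorem~\ref{thm:mh} guarantees an input threshold of order $K^{-1}$, and the operator-norm estimate one of order $K^{-3/4}$. Corollary~\ref{cor:op}, with $a=3$, gives $K^{-1/2}$. Conversely, for constant $u>0$ and $x(0)\ge0$,
\[
x_2(T)\ge u\,x_1(0)\int_0^Te^{-3(T-s)}e^s\,ds\ge\frac u4(\sqrt K-1)\,x_1(0),
\]
and symmetrically on the next interval. Hence there are unbounded solutions whenever $u>4/(\sqrt K-1)$. \mer
\end{example}

\begin{rem}
In \cite[Section~IV]{mh22}, every switching instant counts as an impulse. The examples in the proof of Theorem~\ref{thm:main} fit that convention if the reset matrix $e^{-\lambda}I$ is inserted at each switch. This preserves (\ref{eq:K}) and multiplies $G$ in (\ref{eq:gain}) by $e^{-2\lambda}$, so only the constants change. \mer
\end{rem}

\section{Proof of auxiliary lemmas}\label{sec:aux}

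\subsection*{Proof of Lemma~\ref{lem:thr}:}
Following the idea of \cite{mh22}, we absorb part of the perturbation into a matrix that depends on the solution. Fix a member of the family, an input $u$ and a solution $x$. Write $\varphi(t,x(t^-),u(t))$ as a measurable vector $f(t)$, with $|f(t)|\le1$, times the right-hand side of (\ref{eq:phi}). Let $B(t):=\bar Nf(t)x(t^-)^\top/|x(t^-)|$. Set $f$ and $B$ equal to zero where they are not thereby defined. Then $x$ solves the system with linear part $(A+B,R+B)$ and perturbation
\[
f(t)\big[\zeta(t)|\xi|+(M|\xi|+M_0)\eta(|\mu|)\big].
\]
All the systems so obtained form a weakly linearizable family in which the constant $\bar N$ has been replaced by $0$. If $\bar N<N^*(\cL)$, their linear parts satisfy a common bound of the form (\ref{eq:K}). Theorem~\ref{thm:mh} then gives S-0-GUES and S-iISS. For inputs bounded by $\bar u$, apply the same argument with $(\bar N+M\eta(\bar u),0)$ in place of $(\bar N,M)$.

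For the converse, take $\varphi=(\bar N+M\eta(|\mu|))B(t)\xi$, with all linear parts in $\cL$ and all measurable $B$ with $\|B(t)\|\le1$. Under $u\equiv0$ or $|u|\equiv\bar u$, this is the family of all $\eps$-perturbations, with $\eps=\bar N$ or $\eps=\bar N+M\eta(\bar u)$, respectively. Each stability property in question would give $|x(t)|\le\beta(|x(t_0)|,h(t_0,t))+g$ for some constant $g\ge0$. Take $|x(t_0)|=4g+1$. By linearity, $\|\Phi_B(t,t_0)\|$ would be uniformly bounded, and at most $1/2$ once $h(t_0,t)$ exceeds a common constant. By (F2), the $\eps$-perturbations would be S-0-GUES, contrary to $\eps>N^*(\cL)$.

\subsection*{Proof of Lemma~\ref{lem:mult}:}
We first show that $k(p)+\chi p\le\kappa+1/L$ for all $p\in[0,1]$. This is clear for $p\le p_K$. If $p_K<p'\le p$, concavity and (\ref{eq:pK}) give
\[
\kappa-k(p)\ge\frac p{p'}\big[\kappa-k(p')\big]>\frac p{p'L}.
\]
Letting $p'\to p_K$ yields $\kappa-k(p)\ge\chi p$.

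Thus the maximum of $y_1+\chi p$ over $(y,p)\in\mathcal P$, subject to $V(y)\le0$, is at most $\kappa+1/L$. Slater's condition holds, because $\cS$ contains a point $y^\circ$ with $V(y^\circ)<0$. By Lagrange duality, there exists $\theta\ge0$ such that $y_1+\chi p-\theta V(y)\le\kappa+1/L$ on $\mathcal P$. Taking $p=0$ and $p=1$ gives $d\ge0$ on $\cS$ and $d\ge\chi$ on $\cS_0$. Also, $d(y^\circ)\ge0$ gives $\theta\le C$.

Let $r_0>0$ be the radius of a closed ball in $\cS$ centered at $-\lambda\one$. Given $y\in\cS\setminus\cS_0$, let $q$ be the orthogonal projection of $y+\lambda\one$ onto the span of $e_1-e_2$ if $\kappa\le0$, and onto the span of $e_1,e_2$ if $\kappa>0$. Then $0<|q|\le2\Delta(y)$. The point
\[
\tilde y:=\frac{r_0}{r_0+|q|}\,y+\frac{|q|}{r_0+|q|}\Big(-\lambda\one-r_0\frac q{|q|}\Big)
\]
belongs to $\cS_0$, and $|\tilde y-y|\le C\Delta(y)$. Therefore $\chi\le d(\tilde y)\le d(y)+C\Delta(y)$, and (\ref{eq:slack}) follows.

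\subsection*{Proof of Lemma~\ref{lem:norm}:}
The logarithm of the product of the $j$ largest singular values of $\Phi(t,s)$ is at most $\int_s^t(y_1+\cdots+y_j)\,dh$, with equality for $j=n$. Between impulses, this is the logarithmic-norm estimate for the $j$-th compound equation \cite{muld90}, together with Liouville's formula. It extends across impulses by submultiplicativity.

Let $z(t):=\int_0^tV(y)\,dh$. By (\ref{eq:K}),
\[
z(t)-z(s)=\ln|\det\Phi(t,s)|+n\lambda h(s,t)\le nL.
\]
Hence $v(t):=\theta\,[z(t)-\inf_{[0,t]}z]$ is right-continuous and takes values in $[0,\theta nL]$. Since the infimum is nonincreasing in $t$, we have $v(t)-v(s)\ge\theta[z(t)-z(s)]$, that is,
\[
D(s,t)\ge\int_s^t[y_1+d(y)]\,dh.
\]
With $d\ge0$, the cases $j=1$ and $j=2$ give (\ref{eq:one}) and (\ref{eq:two}).

Let $x$ solve an $\eps$-perturbation. At an impulse, $|x(t)|\ge(e^{-\rho}-\eps)|x(t^-)|$. Thus $|x(t^-)|\le2e^\rho|x(t)|$ for all $t>t_0$, and (\ref{eq:volt}) follows from (\ref{eq:voc}). Between impulses, $|x|$ grows at rate at most $y_1+\eps$. At an impulse, it is multiplied by at most $e^{y_1}+\eps\le\exp(y_1+e^\rho\eps)$. Together with (\ref{eq:one}), this gives (\ref{eq:crude}). Multiplying (\ref{eq:volt}) by $e^{-D(t_0,t)}$, and using $\|\Psi\|\le1$ and (\ref{eq:crude}) in the integral, gives (\ref{eq:diff}).

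\subsection*{Proof of Lemma~\ref{lem:ptol}:}
Choose unit vectors $f,g,\xi,\xi'$ with $f^\top PQ\xi=\|PQ\|$ and $g^\top QW\xi'=\|QW\|$. The $2\times2$ matrix $[P^\top f,\ g]^\top Q\,[\xi,\ W\xi']$ has determinant
\[
\|PQ\|\|QW\|-(f^\top PQW\xi')(g^\top Q\xi).
\]
This determinant is the inner product of $P^\top f\wedge g$ with $Q\xi\wedge QW\xi'$, so it is at most $\|P\|\|{\wedge^2}Q\|\|W\|$. The subtracted term is at most $\|PQW\|\|Q\|$.

\subsection*{Proof of Lemma~\ref{lem:aval}:}
Since $y_1(t)\ge y_2(t)$, (\ref{eq:slack}) and (\ref{eq:two}) give $\|{\wedge^2}\Psi(t,s)\|\le e^{-c\chi h(s,t)}$. Let $\tau:=C_1(m+1)/\chi$. As $\chi\le C$, the constant $C_1$ can be chosen so that
\[
\tau\ge\max\{1,2(m+1)/\lambda\},\qquad e^{-c\chi\tau}\le e^{-2m}/4.
\]
By (F2), there exist $t_0<t_1<\cdots$ with $\tau\le h(t_{j-1},t_j)\le2\tau$. Let $\psi_j:=\|\Psi(t_j,t_0)\|$.

Suppose that $\ell\ge2$ and that $\|\Psi(t_{j+1},t_{j-1})\|>e^{-m}$ for $1\le j<\ell$. Then $\psi_0=1$ and $\psi_1\ge\psi_2>e^{-m}$. Apply Lemma~\ref{lem:ptol} with $P=\Psi(t_{j+1},t_j)$, $Q=\Psi(t_j,t_{j-1})$ and $W=\Psi(t_{j-1},t_0)$. Since $\|P\|,\|Q\|\le1$,
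\[
e^{-m}\psi_j\le\psi_{j+1}+\tfrac14e^{-2m}\psi_{j-1},\qquad1\le j<\ell.
\]
By induction, $\psi_{j+1}\ge\frac12e^{-m}\psi_j$ for $0\le j<\ell$. Thus $\psi_\ell\ge e^{-\ell(m+1)}\ge e^{-\lambda\ell\tau/2}$. On the other hand, (\ref{eq:K}) and $D\ge-CL$ give $\psi_\ell\le e^{CL-\lambda\ell\tau}$. Hence $\ell\tau\le CL$.

There is therefore a first $j\ge1$ with $\|\Psi(t_{j+1},t_{j-1})\|\le e^{-m}$, and either $j=1$ or $j\tau\le CL$. Take $s=t_{j-1}$ and $t=t_{j+1}$.

\subsection*{Proof of Lemma~\ref{lem:sep}:}
Let $\tau:=h(t,t')$. If $m>L/8$, then $\tau\le H<4m/\rho\le Cm/\chi$. Assume that $m\le L/8$. By (\ref{eq:one}), $Y\ge L-\rho h$ on every interval, so $Y(t,t')\ge L/2$. Since $E^-(t')<m$, there exists $s\le t'$ with $E(s,t')<m$. Then $\rho h(s,t')>L-m>\rho H$, and hence $s<t$. Note also that $E(t,r)<m$ and $E(t',r)<m$.

Let $\bar y:=\tau^{-1}\int_t^{t'}y\,dh$. Then $\bar y\in\cS$ and $\bar y_1\ge\bar y_2$. Apply Lemma~\ref{lem:ptol} with $P=\Phi(r,t')$, $Q=\Phi(t',t)$ and $W=\Phi(t,s)$, and divide by the left-hand side. The first quotient is
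\[
e^{Y(t,r)+Y(s,t')-Y(s,r)-Y(t,t')}\le e^{2m-L/2}\le e^{-2}.
\]
Since $D$ is additive over adjacent intervals, the second quotient is unchanged if $\Phi$ is replaced by $\Psi$. By $\|\Psi\|=e^{-X}\le1$ and (\ref{eq:two}), it is at most $\exp(2m-\tau[\bar y_1-\bar y_2+d(\bar y)])$. The two quotients add up to at least $1$, so
\begin{align}\label{eq:gap}
\tau\,[\bar y_1-\bar y_2+d(\bar y)]\le2m+1.
\end{align}

It remains to bound $\tau|\bar y_1+\lambda|$. By (\ref{eq:one}), $\|\Phi(r,t)\|\le\|\Phi(r,t')\|e^{\tau\bar y_1}$, which gives
\[
\tau(\bar y_1+\lambda)\ge Y(t',r)-Y(t,r)>-m.
\]
By (\ref{eq:one}) again, and since $X-Y=D+\lambda h-L$,
\begin{align*}
\tau(\bar y_1+\lambda)&\le D(t,t')+\lambda\tau\\
&=(X-Y)(t,r)-(X-Y)(t',r)<2m.
\end{align*}
Together with (\ref{eq:gap}), these bounds give $\tau[d(\bar y)+\Delta(\bar y)]\le5m$. By (\ref{eq:slack}), $\tau\le Cm/\chi$.

\section{Conclusions}

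The largest perturbation coefficient under which weak linearization guarantees strong iISS and strong ISS under small inputs was studied as a function of the overshoot. For unrestricted linear parts it equals $(1-e^{-\lambda})/K$. For every rate set, with the dimension and decay rate fixed, its order as $K\to\infty$ was determined, including logarithmic factors, and this order is always larger than $1/K$ by a power of $K$. The extremal linear parts are diagonal and have no impulses, so the same orders are optimal for ordinary differential equations. The results concern the worst case over a class, and an individual system may tolerate more. For bounded rates, the best multiplicative constants were not determined.

\end{document}
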